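# Why Do Missing Answers Cost Monotone DNF Learners Only a Constant Factor?

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the exact learning of monotone DNF formulas with $m$ terms and $n$ variables when each new membership query goes unanswered with probability $p$. Simon proved that a variant of the Angluin–Slonim algorithm makes $O(mn)$ queries on average for every constant $p<(\sqrt5-1)/2$. We give a simpler proof for the same algorithm. It counts, over the whole run, how many searches come within each given distance of the bottom, and multiplies the resulting inequalities. It recovers Simon's explicit bound and also yields $O(mn)$ queries for every constant $p<1$, which answers a question of his.

## 1 Introduction

A monotone DNF formula with $m$ terms and $n$ variables can be identified with $O(mn)$ equivalence and membership queries [1]. The learner starts from a positive counterexample and turns ones into zeros until it reaches a minimal positive point, which represents a term. In the model of Angluin and Slonim [2], each membership query is left permanently unanswered with probability $p$, so this descent may end too early. How much does that cost?

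*Example 1.* The algorithm of Angluin and Slonim [2] is polynomial for each constant $p<1$, and makes $O(mn^2)$ queries on average when $p=1/2$. Bshouty and Eiron [3] achieve $O(m^2n^2/(1-p)^2)$ queries for all $p<1$. Simon [4, 5] obtained the classical order $O(mn)$ with a variant of the former algorithm, called MDNF-LEARNER. For $p<(\sqrt5-1)/2$, he bounds its expected total number of queries by

$$\frac{2mn+(1-p)m}{1-p-p^2} \tag{1}$$

[4, Theorem 2], and he asks whether the threshold on $p$ can be raised.

The only proof of (1) known to us is Simon's. It estimates the success probability and the expected cost of one descent, conditioned on a "legal pair" consisting of an oracle configuration and a counterexample. It then divides the run into $m$ phases and bounds the waiting time for a success in each. Since the costs and the waiting time are dependent, a separate lemma on random sums [4, Lemma 6] is used to combine them.

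Our proof needs no configurations, phases, waiting times or lemma on random sums. We assign a height to each positive point and let $D_k$ count the descents *of the whole run* that reach height at most $k$. If $M$ is the number of membership queries, then

$$D_1\le m,\qquad (1-p^k)\,E[D_k]\le E[D_{k-1}]\quad(2\le k\le n),\qquad (1-p)\,E[M]\le n\,E[D_n].$$

Chaining these inequalities gives $E[M]\le mn/\varphi(p)$, where

$$\varphi(p)=\prod_{k\ge1}(1-p^k)=1-p-p^2+p^5+p^7-\cdots$$

is Euler's product. The denominator of (1) consists of the first three terms of this series. The full product is positive for all $p<1$, so the threshold disappears.

The algorithm is Simon's, building on [2]. So are the elementary facts about its behaviour that we use: Observations 1–3 below, the bound $p^k$ for missing $k$ positive neighbours, and the charging of answers to coordinates and of negative counterexamples to missing answers. We prove all of them again. Summing the probabilities of events, as we do, is the standard device behind Wald's identity. Our contribution is the chain of counters $D_k$, which replaces the rest of the analysis.

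In Section 2, we fix the model. In Section 3, we state the theorem, describe the algorithm and give the proof. In Section 4, we discuss the dependence on $p$.

## 2 The Learning Model

Let $m,n\ge1$ and $0\le p<1$. The class $\mathrm{MDNF}_{m,n}$ consists of the functions on $\{0,1\}^n$ that have a monotone DNF formula with at most $m$ terms. An adversary fixes a *target* $f\in\mathrm{MDNF}_{m,n}$, which the learner can access in two ways.

**Equivalence Queries (EQs)** The learner submits a monotone DNF formula $h$. (As with the algorithm in [4], $h$ may have more than $m$ terms.) It receives YES if $h\equiv f$, and otherwise a *counterexample* $x$ with $h(x)\ne f(x)$.

**Incomplete Membership Queries (IMQs)** The learner submits a point $x$. If $x$ is new, a fresh coin determines the reply, which is "$*$" (no answer) with probability $p$ and $f(x)$ otherwise. If $x$ was submitted before, the earlier reply is repeated. Such IMQs are called *$p$-fallible*.

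The adversary selects the counterexamples. It may be randomized and may use the entire past, but it does not know future coins.

**Definition 1.** *An algorithm* learns $\mathrm{MDNF}_{m,n}$ with an expected total number of at most $q$ queries *if, against every adversary, it makes at most $q$ queries on average and stops only when the replies determine $f$.*

## 3 Monotone DNF Learning by Counting Descents

We order $\{0,1\}^n$ coordinatewise. A point $x$ is *positive* if $f(x)=1$, and *negative* otherwise. The minimal positive points are called *minimal points*, and there are at most $m$ of them. If $x_i=1$, the point $x^i$ obtained by setting this coordinate to $0$ is a *child* of $x$. A set $h$ of points represents the monotone DNF formula that accepts $x$ iff $y\le x$ for some $y\in h$.

**Theorem 1.** *For every $0\le p<1$, MDNF-LEARNER (described below) learns $\mathrm{MDNF}_{m,n}$ from EQs and $p$-fallible IMQs with an expected total number of at most*

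$$\frac{2mn+(1-p)m}{\varphi(p)}$$

*queries. This is $O(mn)$ for each constant $p<1$, and it is at most (1) for $p<(\sqrt5-1)/2$.*

The last sentence of the theorem is immediate. We have $\varphi(p)>0$ because all factors are positive and $\sum_k p^k$ converges, and

$$\varphi(p)\ \ge\ (1-p)\Bigl(1-\sum_{k\ge2}p^k\Bigr)\ =\ 1-p-p^2 .$$

Define the *height* of a positive point $x$ as the largest Hamming distance from $x$ to a positive point $z\le x$. Heights are at most $n$, and the points of height $0$ are the minimal points.

**Lemma 1.** *A point of height $k$ has at least $k$ positive children, and each positive child has height less than $k$.*

*Proof.* Let $z\le x$ be positive and at distance $k$ from $x$. For each of the $k$ coordinates $i$ in which they differ, $x^i\ge z$ is positive. For the second claim, any point below a child of $x$ is one step closer to that child than to $x$. •

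Here is the algorithm of [4], with its procedures written in line. The set WP stores the "wrong points" removed from the hypothesis, and BS stores *blind spots*, that is, points whose IMQ went unanswered.

```
algorithm MDNF-LEARNER
  h ← ∅;  WP ← ∅
  while EQ(h) returns a counterexample x do
    if h(x) = 1 then
      move every y ∈ h with y ≤ x from h to WP
    else                                        (a descent)
      Q ← {i : x_i = 1};  B ← ∅;  BS ← ∅
      while Q ≠ ∅ do
        remove some i from Q
        if x^i ∈ WP then b ← 0 else b ← IMQ(x^i)
        if b = * then add i to B and x^i to BS
        if b = 1 then x ← x^i;  Q ← Q ∪ B;  B ← ∅
      h ← h ∪ {x} ∪ BS
```

A *descent* (a call of `newpoints` in [4]) moves through positive points. It is finite, since it makes at most $n$ moves and tries at most $n$ children of each point. A point leaves $h$ only if it lies below a negative counterexample. Hence WP contains only negative points, and positive points never leave $h$.

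Fix an adversary. Over the whole run, let $M$ be the number of IMQs, $A$ the number of answered IMQs, and $D_k$ the number of descents that reach a point of height at most $k$ (possibly their starting point). Thus $D_n$ is the number of positive counterexamples. We do not assume that these counts are finite. Theorem 1 follows from five observations.

1. *Given the past, each IMQ is unanswered with probability at most $p$.* It suffices to show that no blind spot is queried again. The points queried within one descent are distinct. A blind spot from an earlier descent lies in WP or in $h$. Points of WP are not queried. Neither are points of $h$, because the current descent stays below a starting point that $h$ rejects.

2. *A descent ends at $x$ only if it has queried every positive child of $x$ and received "$*$" each time.* A coordinate $i$ with $x_i=1$ can have left $Q\cup B$ only because $w^i$ was negative for some $w\ge x$, and then $x^i$ is negative too. So on arrival at $x$, when $B=\emptyset$, the set $Q$ contains the coordinates of all positive children. None of these children is in WP, and an answer for any of them causes a move.

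3. *$D_1\le m$.* A descent counted by $D_1$ ends at height $0$ or $1$. In the first case its last point is minimal. In the second case its last point has a minimal child, which is in BS by Observation 2. Either way a minimal point is added to $h$. This point was not in $h$ before, since it lies below the starting point, and it never leaves $h$.

4. *$(1-p^k)\,E[D_k]\le E[D_{k-1}]$ for $2\le k\le n$.* Condition on the past at the moment when the $j$-th descent first reaches a point of height at most $k$. By Lemma 1, it can fail to reach height at most $k-1$ only if this point has height exactly $k$ and the descent ends there. By Lemma 1 and Observation 2, this requires that the first $k$ IMQs on positive children of the point are issued and all go unanswered. By Observation 1, that has probability at most $p^k$. Hence
$$(1-p^k)\Pr[\text{descent } j \text{ occurs and reaches height}\le k]\ \le\ \Pr[\text{descent } j \text{ occurs and reaches height}\le k-1].$$
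Sum over $j$.

5. *$(1-p)\,E[M]\le E[A]\le n\,E[D_n]$.* By Observation 1,
$$(1-p)\Pr[\text{a } t\text{-th IMQ is issued}]\ \le\ \Pr[\text{a } t\text{-th IMQ is issued and answered}].$$
Summing over $t$ gives the first inequality. For the second, each answer removes a coordinate from $Q\cup B$ for the rest of the descent, so $A\le nD_n$.

Chaining Observations 3, 4 and 5, we obtain

$$E[D_n]\le\frac{m}{\prod_{k=2}^n(1-p^k)}\le\frac{(1-p)m}{\varphi(p)}\qquad\text{and}\qquad E[M]\le\frac{mn}{\varphi(p)}. \tag{2}$$

Each negative counterexample removes a negative point from $h$, and negative points enter $h$ only as blind spots. So there are at most $M-A$ negative counterexamples, and $E[M-A]\le p\,E[M]$ by Observation 5. Including the final EQ, the expected total number of queries is at most

$$(1+p)\,E[M]+E[D_n]+1\ \le\ \frac{(1+p)mn+(1-p)m}{\varphi(p)}+1\ \le\ \frac{2mn+(1-p)m}{\varphi(p)},$$

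where the last step uses $\varphi(p)\le 1-p\le(1-p)mn$. In particular, the algorithm stops with probability $1$. It stops only on the reply YES, which determines $f$. This proves Theorem 1. •

## 4 Open Problems

Since $\varphi(p)\le e^{-p/(1-p)}$, the constant in Theorem 1 grows exponentially in $1/(1-p)$. The following example shows that this growth is a property of the algorithm.

*Example 2.* Let $k\ge2$, $r\ge1$ and $n>rk$. Let $f$ be the conjunction of the first $n-rk$ variables, with minimal point $z$, and split the other coordinates into $r$ blocks of size $k$. As long as $j\le r$ and all previous descents have ended at height at least $2$, the adversary takes as its $j$-th counterexample the point $z$ with block $j$ set to ones.

Every point previously queried or added to $h$ has a one in an earlier block. So the counterexample is valid, and all IMQs of the new descent are new. A point of height $i$ has exactly $i$ positive children, all of height $i-1$. The descent therefore reaches height $1$ with probability exactly $q_k=\prod_{i=2}^k(1-p^i)$, and

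$$E[D_n]\ \ge\ \sum_{j=0}^{r-1}(1-q_k)^j .$$

As $r,k\to\infty$, the right-hand side tends to $(1-p)/\varphi(p)$. Thus, for $m=1$, the bound on $E[D_n]$ in (2) is asymptotically exact.

The algorithm of Bshouty and Eiron [3] is polynomial in $1/(1-p)$, but its bound is quadratic in $mn$. We do not know whether some learner achieves $mn\cdot\mathrm{poly}(1/(1-p))$ queries on average.
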